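\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spacesaving}{\mathsf{SpaceSaving}}
\newcommand{\mg}{\mathsf{MisraGries}}
\newcommand{\DP}{\mathsf{DP}}
\newcommand{\DLap}{\mathsf{DLap}}
\newcommand{\Tree}{\mathsf{Tree}}

\title{SpaceSaving under Continual Observation:\\
Optimal Private Error in $\Oh(k)$ Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Holland showed that the SpaceSaving heavy hitter algorithm can be made differentially private while keeping $\Oh(k)$ words of memory and constant update time. That guarantee covers one release, at the end of the stream.

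We give a private SpaceSaving mechanism that publishes its estimates after every update of an unbounded, adaptively chosen stream. It uses $\Oh(k)$ words and constant expected amortized time. With probability one, every estimate at every time $t$ has error at most $t/k+\Oh((\log^2k+\log(1/\delta))/\eps)$. The previous counter-based approach pays the product of these two logarithmic terms. We refine the bound for large $\delta$ and show that the resulting additive term is optimal up to a constant factor, even among mechanisms with unlimited memory.

The mechanism also has a tail guarantee for skewed streams. In particular, for $\delta\le1/k$ it identifies the heavy hitters at all times under the same condition on the stream length, up to a constant, that Holland's theorem assumes for one release.
\end{abstract}

\section{Introduction}

A heavy hitter of a stream of length $T$ is a label that occurs at least $T/k$ times. The counter-based algorithms $\mg$~\cite{mg} and $\spacesaving$~\cite{mae} find such labels with $\Oh(k)$ words by estimating every frequency to within $T/k$. When updates describe individuals, one would like to publish these estimates under differential privacy ($\DP$).

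For one release this is well understood. Lebeda and T\v{e}tek~\cite{lt} privatized $\mg$ with noise independent of $k$. Holland~\cite{holland} did the same for $\spacesaving$. Provided that $T/k=\Omega(\log(1/\delta)/\eps)$, Holland's $(\eps,\delta)$-$\DP$ mechanism reports any given heavy hitter with probability $1-\delta$. It has error $T/(2k)+\Oh(\log(1/\delta)/\eps)$, uses $\Oh(k)$ words, and takes $\Oh(1)$ time per update.

Monitoring applications need answers while the stream is running. Under \emph{continual observation}~\cite{dnpr,css}, a single privacy budget must cover all of these answers. Existing small-memory solutions either arrange private $\mg$ summaries in a tree~\cite{clsx,lt} or put a private running counter in every cell of a linear sketch~\cite{epasto,lazy}. Both lose logarithmic factors in time and error (Table~\ref{tab:compare}). We show that $\spacesaving$ supports continual observation with the asymptotic memory and total running time of one release, and we determine the additional error that this requires.

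\subsection{Our contributions}

Throughout, $k\ge2$, $0<\eps\le1$ and $0<\delta\le\eps/2$. Put
\[
\Gamma=\frac1\eps\left(\log\frac1\delta+(\log k)^{3/2}\sqrt{\min\Bigl\{\log k,\ \log\frac1\delta\Bigr\}}\right).
\]
In the usual regime $\delta\le1/k$, this equals $(\log(1/\delta)+\log^2k)/\eps$.

\begin{itemize}
\item We give an $(\eps,\delta)$-$\DP$ mechanism under continual observation with $\Oh(k)$ words, $\Oh(1)$ expected amortized update time, and error $t/k+\Oh(\Gamma)$ at time $t$ (Theorem~\ref{thm:main}). The error bound holds with probability one for all labels and times. The additive term depends on neither the stream length nor the universe size.
\item The same mechanism satisfies a second bound, in which $t/k$ is replaced by $R_t/k$, where $R_t$ is the mass outside the $k$ most frequent labels. As a consequence, continual heavy hitter \emph{detection} needs only $t/k=\Omega(\log(1/\delta)/\eps)$ when $\delta\le1/k$ (Corollary~\ref{cor:hh}).
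\item The term $\Gamma$ is necessary over large universes whenever $k\ge4$ and $\delta\le\min\{\eps^2,10^{-3}\}$, regardless of memory (Theorem~\ref{thm:lower}). This follows by a short reduction from a lower bound of Harrison and Leeman~\cite{hl}.
\item The first bound extends to sliding windows with the same resources (Corollary~\ref{cor:window}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Method & Releases & Words & Update time & Error beyond $T/k$\\
\midrule
Private $\spacesaving$~\cite{holland} & one & $k$ & $1$ & $\log(1/\delta)/\eps$\\
Lazy linear sketch~\cite{lazy} & all & $k\log^2T$ & $\log^2T$ & $k+\log^2T\sqrt{\log(1/\delta)}/\eps$\\
Tree of $\mg$~\cite{clsx,lt} & all & $k$ & $\log k$ & $\log^2k\cdot\log(1/\delta)/\eps$\\
Theorem~\ref{thm:main} & all & $k$ & $1$ & $(\log^2k+\log(1/\delta))/\eps$\\
Lower bound (Theorem~\ref{thm:lower}) & all & any & any & $(\log^2k+\log(1/\delta))/\eps$\\
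\bottomrule
\end{tabular}
\caption{Bounds for $\delta\le1/k$, up to constants. Times in the third and fourth rows are amortized. The third row is our accounting of a combination suggested in~\cite{lt}; see Appendix~\ref{app:related}.}
\label{tab:compare}
\end{table}

\subsection{Algorithm overview}

An extra update adds one unit to the $\spacesaving$ table. Evictions can pass this unit from label to label, so a bound on the difference between two final tables does not control the difference between their histories.

We therefore use $\spacesaving$ as a \emph{filter}. An update passes if the slot that it increments has already reached a fixed level. We prove that the filtered versions of neighboring streams differ in at most one position. The proof is a monotonicity argument and holds for every tie-breaking rule. Few labels pass the filter, and each label loses few occurrences.

It remains to count $\Oh(k)$ labels privately in $\Oh(k)$ words in total. Each label reports at privately chosen times, about once per $\Delta$ occurrences. In $\Oh(k\Delta)$ steps there are $\Oh(k)$ reports, so all their noise fits in memory. We sample that noise ahead of use and reweight it to shorten its tail. This makes the terms $\log^2k$ and $\log(1/\delta)$ add. Finally, a private test on the smallest slot decides when to restart the filter with $\Delta$ doubled.

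\subsection{Paper Outline}

Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:prior} recalls the two tools we start from. Section~\ref{sec:main} presents and analyzes the mechanism. Section~\ref{sec:lower} proves optimality and Section~\ref{sec:window} treats sliding windows. Appendix~\ref{app:related} discusses related work, and Appendix~\ref{app:proofs} contains two deferred proofs about noise.

\section{Preliminaries}\label{sec:prelim}

\subsection{Privacy}

A stream is a sequence $x_1,x_2,\ldots$ in $\U\cup\{\varnothing\}$, where $\U$ is a finite or countable set of labels and $\varnothing$ is an empty update. As in~\cite[Section 4.1]{holland}, streams $X$ and $X'$ are \emph{neighboring} if $X'$ is obtained by replacing one update of $X$ with $\varnothing$. After step $t$, a mechanism publishes a function $\hat f_t$ on $\U$. We allow the stream to depend on earlier outputs, following Jain et al.~\cite{jrss}.

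\begin{definition}[Privacy under continual observation]
An adversary chooses each $x_t$ after seeing $\hat f_1,\ldots,\hat f_{t-1}$. At most once, it marks the update it is choosing as the challenge. In one world the mechanism receives every update. In the other, the challenge is replaced by $\varnothing$. The mechanism is $(\eps,\delta)$-$\DP$ if, for every deterministic adversary and every $T$, the laws $P,Q$ of $(\hat f_1,\ldots,\hat f_T)$ in the two worlds, taken in either order, satisfy $P(\mathcal S)\le e^\eps Q(\mathcal S)+\delta$ for all events $\mathcal S$.
\end{definition}

Fixed neighboring streams are a special case, and randomized adversaries are covered by averaging. The discrete Laplace distribution $\DLap(\alpha)$ gives $z\in\mathbb Z$ probability proportional to $e^{-\alpha|z|}$.

\begin{lemma}\label{lem:tail}
If $Y$ is a sum of at most $q$ independent $\DLap(\alpha)$ variables, then $\Pr[|Y|\ge2(q+\mu)/\alpha]\le e^{-\mu}$ for all $\mu>0$.
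\end{lemma}
\begin{proof}
For $Z\sim\DLap(\alpha)$ we have $\mathbb E\,e^{\alpha|Z|/2}=(1+e^{-\alpha/2})^2/(1+e^{-\alpha})\le2$. Markov's inequality bounds the probability by $2^qe^{-q-\mu}$.
\end{proof}

\subsection{Heavy Hitter Detection}

Let $f_t(x)$ be the number of occurrences of $x$ in the first $t$ steps. Label $x$ is \emph{heavy} at time $t$ if $f_t(x)\ge t/k$. The \emph{tail mass} is
\[
R_t=\min_{|H|\le k}\ \sum_{x\notin H}f_t(x)\le t.
\]
We store $\hat f_t$ as a table, and absent labels have estimate zero. A word holds a label, a count, or a noise value. Arithmetic and drawing a geometric variable take constant time, and hash table operations take constant expected time. Constant \emph{expected amortized} time means that the first $t$ steps take $\Oh(t)$ expected time after an $\Oh(k)$ setup.

We write $y_+=\max\{y,0\}$. The vector $\one_{\ge s}$ has ones from coordinate $s$ onward and zeros before it.

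\section{Prior Methods}\label{sec:prior}

\subsection{Counter Methods}

$\spacesaving$ keeps $K>k$ slots, each with a label and a count. Initially the slots hold distinct dummy labels with count zero. If an arriving label has a slot, that slot is incremented. Otherwise any slot of minimum count is given the new label and incremented. Empty updates are ignored. The algorithm takes $\Oh(K)$ words and constant time per update~\cite{mae}.

Let $m_t$ be the minimum count after step $t$. For every label $x$, including the dummies, let $g_t(x)$ be its count if it has a slot, and $m_t$ otherwise. The slot counts are then the $K$ largest values of $g_t$, with multiplicity. The following bounds are known~\cite{mae,bics}.

\begin{lemma}\label{lem:ss}
For all $t$, we have $g_t\ge f_t$, $m_t\le t/K$, and $m_t\le R_t/(K-k)$.
\end{lemma}
\begin{proof}
The value $g_t(x)$ never decreases, and it increases when $x$ arrives. The slot counts sum to the number $F\le t$ of nonempty updates. This proves the first two claims. For $|H|\le k$,
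\[
F-Km_t=\sum_x(g_t(x)-m_t)\ge\sum_{x\in H}f_t(x)-km_t,
\]
which gives the third.
\end{proof}

\subsection{Tree Noise}\label{sec:tree}

We recall the noise of the tree mechanism~\cite{dnpr,css}. Fix an arity $b\ge2$, a depth $d$, and $\alpha>0$. Attach an independent $Z_I\sim\DLap(\alpha)$ to each interval $I=((i-1)b^\ell,ib^\ell]\subseteq(0,b^d]$ with $0\le\ell<d$. For $s<b^d$, the base-$b$ digits of $s$ partition $(0,s]$ into at most $d(b-1)$ such intervals. Let $V_s$ be the sum of their variables. We call this sequence $\Tree(b,d,\alpha)$. It can be generated in order with $\Oh(d)$ words and constant amortized time per term, by keeping a running sum for each level.

Adding $\sigma\in\{-1,1\}$ to the variables of the $d$ intervals that contain $s$ adds $\sigma\one_{\ge s}$ to $V$. Hence, for every $n<b^d$ and $z\in\mathbb Z^n$,
\begin{equation}\label{eq:tree}
\Pr[V_{\le n}=z]\le e^{d\alpha}\Pr[V_{\le n}=z+\sigma\one_{\ge s}].
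\end{equation}

\section{Continually Private SpaceSaving}\label{sec:main}

\subsection{SpaceSaving on Neighboring Streams}

Fix an integer level $L$. A nonempty update $x_t$ \emph{passes} if $g_{t-1}(x_t)\ge L$. Equivalently, the slot it increments has count at least $L$ beforehand. Primed symbols refer to the run on $X'$.

\begin{lemma}[Stability of the filter]\label{lem:stable}
The values $g_t$ and $m_t$ do not depend on how ties are broken. For neighboring streams $X,X'$ and every $t$:
\begin{enumerate}
\item $m'_t\le m_t\le m'_t+1$.
\item Among the first $t$ positions, every position that passes on $X'$ passes on $X$, with the same label. At most one further position passes on $X$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $x$ arrives at step $t$, and let $w=g_{t-1}+e_x$, where $e_x$ is the indicator of $x$. After the step, every label $y$ with a slot has count $w(y)$. Every other label, including one just evicted, has $w(y)=m_{t-1}\le m_t$. Thus $m_t$ is the $K$th largest value $w_{(K)}$ of $w$, and
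\[
g_t=\Phi_x(g_{t-1}),\qquad\text{where}\quad
\Phi_x(g)(y)=\max\bigl\{(g+e_x)(y),\ (g+e_x)_{(K)}\bigr\}.
\]
This recurrence does not involve the tie-breaking rule.

The map $\Phi_x$ preserves the pointwise order, and $\Phi_x(g)\ge g$. The two runs apply the same maps, except that the run on $X'$ skips one. Therefore $g_t\ge g'_t$ for all $t$. In particular, a position that passes on $X'$ passes on $X$.

Let $C_1\ge\cdots\ge C_K$ and $C'_1\ge\cdots\ge C'_K$ be the slot counts at time $t$. Pointwise domination gives $C_i\ge C'_i$ for each $i$. Counting updates gives $\sum_i(C_i-C'_i)\le1$. The case $i=K$ proves the first claim. Each nonempty update increments one slot, so the number of passed updates is $\sum_i(C_i-L)_+$. This exceeds $\sum_i(C'_i-L)_+$ by at most one, which proves the second.
\end{proof}

The additional passed update may come long after the position where $X$ and $X'$ differ, and it may carry another label.

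\begin{lemma}[Cost of the filter]\label{lem:filter}
At most $L$ occurrences of each label fail to pass. If $m_{t-1}\le L$, then at most $K$ distinct labels pass in the first $t$ steps.
\end{lemma}
\begin{proof}
The first claim follows from $g_t\ge f_t$. A label that has passed has count above $L$. Evictions in the first $t$ steps affect only counts of at most $m_{t-1}\le L$, so every such label still has its slot.
\end{proof}

\subsection{The Mechanism}

Set $K=34k$ and $\eps_0=\eps/7$. The mechanism divides time into epochs $j=0,1,\ldots$, and epoch $j$ lasts at most $n_j$ steps. Given a positive integer $\Delta_0$, define
\[
\lambda_0=\ln(20K\Delta_0/\delta),\qquad\Delta_j=2^j\Delta_0,\qquad\lambda_j=2^j\lambda_0.
\]
Since $e^{\lambda_0}\ge2$, we have
\begin{equation}\label{eq:growth}
e^{\lambda_j}\ge2^je^{\lambda_0}\ge K\Delta_j.
\end{equation}

\paragraph{Triggers.}
A trigger is a sparse vector test~\cite{dr} with bounded one-sided noise. For an integer scale $\Delta$, let $G\in\{0,\ldots,\Delta\}$ satisfy $\Pr[G\ge i]=e^{-\eps_0i}$ for $0\le i\le\Delta$. The trigger draws one copy $\rho$ of $G$, and an independent copy $\nu_t$ at each step. It observes integers $c_t$ and \emph{fires} at the first step with
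\[
c_t+\nu_t\ge2\Delta+\rho.
\]
It cannot fire while $c_t<\Delta$, and it must fire once $c_t\ge3\Delta$.

\paragraph{Counters.}
In epoch $j$, each label has a counter with its own independent copy of an integer noise sequence $N=(N_1,N_2,\ldots)$. The counter stores the number $S$ of passed occurrences of its label in this epoch, and the number $c$ of these since its last report. It works in rounds. In round $r$, a fresh trigger of scale $\Delta_j$ observes $c$ at every step, whether or not the label arrives. When the trigger fires, the counter reports
\begin{equation}\label{eq:report}
S+\bar N_r-B_j(r)\ \in\ [S-2B_j(r),\ S].
\end{equation}
Here $B_j(r)$ is a positive integer, and $\bar N_r$ is $N_r$ clipped to $[-B_j(r),B_j(r)]$. The counter then sets $c=0$, and the next round begins at the next step. At the $r$th report we have $S\ge r\Delta_j$.

A counter that has received nothing never reports, so it need not be stored. Algorithm~\ref{alg:css} combines the counters with the filter. Its pruning step is the $\mg$ merge rule of Agarwal et al.~\cite{mergeable}.

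\begin{algorithm}[t]
\DontPrintSemicolon
$A\gets0$\tcp*{estimates from closed epochs}
\For{$j=0,1,2,\ldots$}{
start a new $\spacesaving$ with $K$ slots, and new counters; set $v\gets0$\;
start a trigger of scale $\Delta_j$, called the \emph{guard}\;
\Repeat{the epoch is closed}{
give the next update $x_t$ to $\spacesaving$\;
\If{$x_t$ passes at level $3\Delta_j$}{increment $S$ and $c$ in the counter of $x_t$\;}
\ForEach{label $x$ whose counter reports at this step}{$v(x)\gets$ the positive part of the report\;}
show the minimum slot count to the guard\;
\If{the guard fires or the epoch has lasted $n_j$ steps}{
$A\gets A+v$;\quad $v\gets0$\;
$\theta\gets$ the $(K+1)$st largest positive entry of $A$, or $0$ if there is none\;
$A\gets(A-\theta)_+$ and close the epoch\;
}
publish $\hat f_t=A+v$\;
}
}
\caption{Continually Private $\spacesaving$}
\label{alg:css}
\end{algorithm}

Because of the guard, the minimum slot count is below $3\Delta_j$ at the start of every step of epoch $j$. By Lemma~\ref{lem:filter}, at most $K$ counters receive anything in an epoch.

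\paragraph{Noise.}
Call $N$ \emph{smooth} if, for all $q,s\ge1$, $z\in\mathbb Z^q$ and $\sigma\in\{-1,1\}$,
\[
\Pr[N_{\le q}=z]\le e^{3\eps_0}\Pr[N_{\le q}=z+\sigma\one_{\ge s}].
\]

\begin{lemma}\label{lem:noise}
There are smooth sequences with the following properties, for all $r\ge1$ and $\mu>0$.
\begin{enumerate}
\item[(a)] One satisfies $\Pr[|N_r|\ge(6\log_2^2(2r)+3\mu)/\eps_0]\le2e^{-\mu}$. Generating its first $r$ terms in order takes $\Oh(r)$ words and $\Oh(r)$ expected time.
\item[(b)] For each integer $p\ge1$, another satisfies $\Pr[|N_r|\ge4p(p(2r)^{1/p}+\mu)/\eps_0]\le2e^{-\mu}$. It can be generated in order with $\Oh(p)$ words and $\Oh(p)$ time per term.
\end{enumerate}
\end{lemma}

Appendix~\ref{app:noise} gives the proof. In part (a), the coefficient of $\mu$ does not grow with $r$. For ordinary binary tree noise it is proportional to the depth.

\paragraph{Schedules.}
A \emph{schedule} is a choice of $\Delta_0$, $(n_j)$, $N$ and $(B_j)$. It is \emph{admissible} if $N$ is smooth and, for every $j$,
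\begin{equation}\label{eq:admissible}
\eps_0\Delta_j\ge2\lambda_j,\qquad
K\Delta_j\le n_j\le e^{\lambda_j},\qquad
\Pr[|N_r|\ge B_j(r)]\le2e^{-2\lambda_j}\ \text{ for }r\le n_j/\Delta_j.
\end{equation}
We use two schedules. In each, $\Delta_0$ is the least positive integer that meets the stated condition.
\begin{center}
\begin{tabular}{lll}
\toprule
 & Uniform schedule & Tail schedule\\
\midrule
Condition on $\Delta_0$ & $\eps_0\Delta_0\ge6\log_2^2(2K)+6\lambda_0$ & $\eps_0\Delta_0\ge8p\lambda_0$\\
$n_j$ & $K\Delta_j$ & $\lfloor e^{\lambda_j}\rfloor$\\
$N$ & Lemma~\ref{lem:noise}(a) & Lemma~\ref{lem:noise}(b)\\
$B_j(r)$ & $\Delta_j$ & $\Delta_j+\lceil4p^2(2r)^{1/p}/\eps_0\rceil$\\
\bottomrule
\end{tabular}
\end{center}
Both are admissible, by~\eqref{eq:growth} and Lemma~\ref{lem:noise} with $\mu=2\lambda_j$.

\subsection{Privacy}

We compare the probabilities of individual outcomes, first for a trigger, then for a counter, and then for the whole mechanism.

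\begin{lemma}\label{lem:trigger}
Let $c,\tilde c$ be finite integer sequences of equal length. Suppose that $c_t-\tilde c_t$ always lies in $\{0,1\}$, or always lies in $\{-1,0\}$. Let $\omega$ be an outcome of a trigger, that is, a firing time or no firing. Then
\[
\Pr[\omega\text{ occurs on }c\text{, and }\rho\text{ and all }\nu_t\text{ are below }\Delta]
\le e^{2\eps_0}\Pr[\omega\text{ occurs on }\tilde c].
\]
\end{lemma}
\begin{proof}
Take values of the random variables that lie in the event on the left. If $\omega$ is a firing at time $t^*$, raise $\nu_{t^*}$ by one. In the case $c_t-\tilde c_t\in\{-1,0\}$, also raise $\rho$ by one, whatever $\omega$ is. With the new values and input $\tilde c$, every test that failed still fails, and the test at $t^*$ still succeeds. This map is injective. It changes at most two variables, and $\Pr[G=i]\le e^{\eps_0}\Pr[G=i+1]$ for $i<\Delta$.
\end{proof}

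The \emph{tape} of a counter in epoch $j$ consists of its randomness: one $\nu_t$ for each of $n_j$ steps, one $\rho$ for each of at most $n_j$ rounds, and $N$. The tape is \emph{good} if all its trigger variables are below $\Delta_j$ and $|N_r|<B_j(r)$ for all $r\le n_j/\Delta_j$. A guard's tape is good if all its variables are below $\Delta_j$. By~\eqref{eq:admissible}, either kind of tape satisfies
\begin{equation}\label{eq:bad}
\Pr[\text{the tape is not good}]\le2n_je^{-\eps_0\Delta_j}+2n_je^{-2\lambda_j}\le4e^{-\lambda_j}.
\end{equation}

\begin{lemma}\label{lem:counter}
Let $u,\tilde u$ be zero-one inputs to a counter that have the same length, at most $n_j$, and differ in one position. For every list $\omega$ of report times and values,
\[
\Pr[\omega\text{ occurs on }u\text{, and the tape is good}]\le e^{5\eps_0}\Pr[\omega\text{ occurs on }\tilde u].
\]
\end{lemma}
\begin{proof}
Assume that the left side is positive. Then $\omega$ has $q\le n_j/\Delta_j$ reports. Their times divide the steps into rounds, the last of which may be unfinished. Together with the input, they determine the sequence observed in each round. These report times occur exactly when each round's trigger has its prescribed outcome, and different rounds use disjoint random variables. The observed sequences agree on $u$ and $\tilde u$, except in the round $s$ that contains the differing position. Lemma~\ref{lem:trigger} applies to that round and contributes a factor $e^{2\eps_0}$.

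The totals at the report times satisfy $(S_r-\tilde S_r)_{r\le q}=\sigma\one_{\ge s}$ for a sign $\sigma$. On a good tape, the reported values force $N_{\le q}$ to equal one vector $z$, with $|z_r|\le B_j(r)-1$. The vector $z+\sigma\one_{\ge s}$ is therefore unchanged by clipping, and it gives the same reported values on $\tilde u$. Since $N$ is independent of the trigger variables, smoothness contributes the remaining factor $e^{3\eps_0}$.
\end{proof}

\begin{theorem}\label{thm:privacy}
With an admissible schedule, Algorithm~\ref{alg:css} is $(\eps,\delta)$-$\DP$ under continual observation. Two independent copies run on the same stream are jointly private with the sums of their parameters.
\end{theorem}
\begin{proof}
Fix an adversary and a horizon. Let the \emph{transcript} list all guard firings and all reports, with their times and labels. The published tables are functions of the transcript, and there are countably many transcripts. Let $P,Q$ denote probabilities in the two worlds, in either order. A \emph{component} is the guard of an epoch, or the counter of one label in one epoch. Components have independent tapes.

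We first define a failure event. In a run, call a label \emph{exposed} in epoch $j$ if it passes that epoch's filter on the actual input, or would pass on the other world's version of the same updates. By Lemmas~\ref{lem:stable} and~\ref{lem:filter}, at most $K+1$ labels are exposed in an epoch. Let $\mathcal F$ be the event that some guard, or the counter of some exposed label, has a tape that is not good.

Before a label is first exposed in an epoch, its counter receives only zeros and is silent for every value of its tape. Whether the label is exposed is thus a function of the other tapes alone, and is independent of its own tape. Summing~\eqref{eq:bad} over components and using~\eqref{eq:growth} gives
\begin{equation}\label{eq:failure}
P(\mathcal F)\le\sum_j4e^{-\lambda_j}\Bigl(1+\sum_xP(x\text{ is exposed in epoch }j)\Bigr)
\le8(K+2)e^{-\lambda_0}\le\frac\delta2.
\end{equation}

Now fix a transcript $o$. It determines the adversary's choices and the epoch boundaries. It therefore determines the input of every component in each world. By induction on time, a run has transcript $o$ exactly when every component produces its part of $o$ on that input. So the probability of $o$ in each world is a product over components.

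The filter restarts in every epoch, so the factors can differ only in the epoch that contains the challenge. By Lemma~\ref{lem:stable}, at most two factors differ there. One belongs to the guard, whose inputs satisfy the hypothesis of Lemma~\ref{lem:trigger}. The other belongs to the counter of one exposed label, whose inputs differ in one position. Outside $\mathcal F$, both have good tapes. Lemmas~\ref{lem:trigger} and~\ref{lem:counter} give
\[
P(o\text{ and not }\mathcal F)\le e^{7\eps_0}Q(o)=e^\eps Q(o).
\]
Summing over $o\in\mathcal S$ and adding~\eqref{eq:failure} proves the first claim.

For two copies, apply the same argument to the joint transcript and the components of both. The factors multiply and the failure probabilities add.
\end{proof}

\subsection{Performance and Utility}

Since $\delta\le\eps$, the uniform schedule has $\Delta_0=\Oh((\log^2k+\log(1/\delta))/\eps)$. This is $\Oh(\Gamma)$ when $\delta\le1/k$. For larger $\delta$ we use the following variant, proved in Appendix~\ref{app:large}.

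\begin{lemma}\label{lem:large}
The noise and the condition on $\Delta_0$ in the uniform schedule can be changed so that
\[
\Delta_0=\Oh\Bigl(\sqrt{\log k\,\log(1/\delta)}\cdot\log(k/\delta)/\eps\Bigr).
\]
Condition~\eqref{eq:admissible}, both conclusions of Theorem~\ref{thm:privacy}, and the time and memory bounds of Lemma~\ref{lem:noise}(a) continue to hold.
\end{lemma}

When $\delta\ge1/k$, this value is $\Oh(\Gamma)$. From now on, the uniform schedule means whichever version has the smaller $\Delta_0$.

\begin{theorem}\label{thm:main}
Fix an integer $p\ge1$. For all $k\ge2$, $0<\eps\le1$ and $0<\delta\le\eps/2$, there is a mechanism for unbounded streams that is $(\eps,\delta)$-$\DP$ under continual observation, uses $\Oh(k)$ words, and takes $\Oh(1)$ expected amortized time per update. With probability one, for all $t\ge1$ and $x\in\U$,
\begin{align}
0\le f_t(x)-\hat f_t(x)&\le\frac tk+\Oh(\Gamma),\label{eq:uniform}\\
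f_t(x)-\hat f_t(x)&\le\frac{R_t}k+\Oh\left(\frac{(\eps f_t(x))^{1/p}+\log(kt/\delta)}\eps\right).\label{eq:residual}
\end{align}
The hidden constants depend only on $p$.
\end{theorem}
\begin{proof}
Run one copy of Algorithm~\ref{alg:css} with each schedule, each with parameters $(\eps/2,\delta/2)$, and publish the larger estimate for every label. Theorem~\ref{thm:privacy} gives privacy. We show that neither copy overestimates, that the uniform copy satisfies~\eqref{eq:uniform}, and that the tail copy satisfies~\eqref{eq:residual}. Halving the parameters affects only constants, so we write $\eps,\delta$ for the parameters of a copy.

\emph{Error within epochs.}
By~\eqref{eq:report}, no report exceeds the frequency of its label in its epoch. Hence $\hat f_t\le f_t$. In epoch $j$, label $x$ loses at most $3\Delta_j$ occurrences to the filter. Fewer than $3\Delta_j$ passed occurrences have arrived since its last report. That report, if there is one, loses at most $2B_j(r_j)$, where $r_j$ is its index. Put $\xi_j=2(B_j(r_j)-\Delta_j)$, or $\xi_j=0$ if there is no report. The loss in epoch $j$ is at most $8\Delta_j+\xi_j$.

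\emph{Error from pruning.}
Let $H$ attain the minimum in the definition of $R_t$. Pruning by $\theta>0$ lowers at least $K-k$ entries outside $H$ by exactly $\theta$. By time $t$, the total amount added to entries of $A$ outside $H$ is at most $R_t$. So the values $\theta$ used by time $t$ sum to at most $R_t/(K-k)=R_t/(33k)$. If step $t$ lies in epoch $J$, we obtain
\begin{equation}\label{eq:total}
f_t(x)-\hat f_t(x)\le\frac{R_t}{33k}+\sum_{j\le J}\xi_j+
\begin{cases}8\Delta_0&\text{if }J=0,\\32\Delta_{J-1}&\text{if }J\ge1.\end{cases}
\end{equation}

\emph{The uniform copy.}
The guard of epoch $j$ fires only if the minimum count is at least $\Delta_j$. By Lemma~\ref{lem:ss} and $n_j\ge K\Delta_j$, a closed epoch $j$ has at least $K\Delta_j$ steps under either schedule. Thus $\Delta_{J-1}\le t/K$ when $J\ge1$. In the uniform copy, $\xi_j=0$ and $\Delta_0=\Oh(\Gamma)$. Now~\eqref{eq:total} gives~\eqref{eq:uniform}.

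\emph{The tail copy.}
Here $\Delta_0=\Oh(\log(k/\delta)/\eps)$, and its minimality gives $\eps_0\Delta_j\le9p\lambda_j$. Suppose that $J\ge1$. If the guard closed epoch $J-1$, apply Lemma~\ref{lem:ss} to that epoch, whose tail mass is at most $R_t$. This gives $\Delta_{J-1}\le R_t/(33k)$. Otherwise $t\ge n_{J-1}+1>e^{\lambda_{J-1}}$, so $\Delta_{J-1}\le9p\ln(t)/\eps_0$. Finally, $2r_j\le2f_t(x)/\Delta_j\le2^{-j}\eps f_t(x)$, and therefore
\[
\sum_j\xi_j\le\frac{10p^2}{\eps_0}(\eps f_t(x))^{1/p}\sum_{j\ge0}2^{-j/p}
\le\frac{20p^3}{\eps_0}(\eps f_t(x))^{1/p}.
\]
Substituting in~\eqref{eq:total} gives~\eqref{eq:residual}.

\emph{Memory.}
The filter, the tables $A$ and $v$, and the at most $K$ stored counters take $\Oh(K)$ words, apart from noise. An epoch of the uniform copy has at most $n_j/\Delta_j=K$ reports over all labels, so its noise takes $\Oh(K)$ words. In the tail copy, each counter needs $\Oh(p)$ words of noise. That copy tests its length limit by comparing logarithms and does not store $n_j$.

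\emph{Time.}
We avoid visiting every counter at every step. While $c$ and $\rho$ stay fixed, a trigger fires at each step with the same probability $\Pr[G\ge2\Delta_j+\rho-c]$. We draw its geometric firing time directly, and draw it again whenever $c$ or $\rho$ changes. Divide the epoch into groups of $K$ steps. Firing times in the current group are kept in an array of $K$ doubly linked lists. Later times are discarded, and all times are drawn again when a group begins. Pending times are not published and the geometric distribution is memoryless, so this does not change the law of the transcript.

Each update and each report now costs constant expected amortized time, including the noise. There are no more reports than updates. Beginning a group costs $\Oh(K)$. So does closing an epoch, using linear-time selection. Since closed epochs have at least $K$ steps, these costs amortize to $\Oh(1)$.
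\end{proof}

For Zipf frequencies with a fixed exponent $z>1$, the term $R_t/k$ is $\Oh(t/k^z)$. The second bound also removes the $\log^2k$ term from the detection problem.

\begin{corollary}\label{cor:hh}
Suppose also that $\delta\le1/k$, and run the mechanism with parameters $4k$ and $p=2$. There is an absolute constant $C$ for which the following holds with probability one. At every time $t$ with $t/k\ge C\log(1/\delta)/\eps$, the set $\{x:\hat f_t(x)>t/(2k)\}$ contains every heavy label and no label of frequency at most $t/(2k)$.
\end{corollary}
\begin{proof}
The second claim follows from $\hat f_t\le f_t$. Let $x$ be heavy and put $y=\eps f_t(x)\ge C\log(1/\delta)$. Since $t\le ky/\eps$, we have $\log(4kt/\delta)\le\log y+\Oh(\log(1/\delta))$. By~\eqref{eq:residual}, the error is at most $f_t(x)/4+\Oh(\sqrt y+\log(1/\delta))/\eps$. For large $C$ this is below $f_t(x)/2$.
\end{proof}

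\section{Optimality}\label{sec:lower}

A table with error $\Oh(t/k)$ needs $\Omega(k)$ entries even without privacy~\cite{bose}. To bound the additive term from below, we use the case $\delta\le\eps$ of a theorem of Harrison and Leeman.

\begin{lemma}[{\cite[Theorem 1]{hl}}]\label{lem:hl}
There are absolute constants $c_0,C_0>0$ with the following property. Let $0<\eps\le1$, $0<\delta\le\min\{\eps,1/4\}$ and $n\eps\ge C_0$. Consider a mechanism for the prefix sums of $u\in\{0,1\}^n$ that is $(\eps,\delta)$-$\DP$ under a change of one bit. On some input, its expected maximum error is at least
\[
\frac{c_0}{\eps}\,(\ln(n\eps))^{3/2}\sqrt{1+\min\{\ln(n\eps),\ \ln(\eps/\delta)\}}.
\]
\end{lemma}

\begin{theorem}\label{thm:lower}
Let $k\ge4$, $0<\eps\le1$, $0<\delta\le\min\{\eps^2,10^{-3}\}$ and $|\U|\ge1/\delta$. Suppose that a mechanism is $(\eps,\delta)$-$\DP$ under continual observation and that, for every fixed stream and every $T$,
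\[
\mathbb E\Bigl[\max_{t\le T}\ \sup_x\ \bigl(|\hat f_t(x)-f_t(x)|-t/k\bigr)_+\Bigr]\le E.
\]
Then $E=\Omega(\Gamma)$, whatever memory the mechanism uses.
\end{theorem}
\begin{proof}
The first term of $\Gamma$ comes from the standard packing argument (see~\cite{bv}). Put $n=\lfloor8E\rfloor+1$. Let $\mathcal S_x$ be the event that $x$ is the only label with estimate above $n/2$ at time $n$. On $n$ copies of $x$, Markov's inequality shows that all errors at time $n$ are below $n/k+n/4\le n/2$ with probability at least $1/2$. In that case $\mathcal S_x$ occurs.

The events $\mathcal S_x$ are disjoint, so one of them has probability at most $\delta$ on $n$ empty updates. Group privacy gives
\[
\tfrac12\le e^{n\eps}(\delta+\delta/\eps)\le2e^{n\eps}\sqrt\delta.
\]
Thus $n\ge\ln(1/\delta)/(4\eps)>1$, and
\begin{equation}\label{eq:packing}
E\ge\frac{n-1}8\ge\frac{\ln(1/\delta)}{64\eps}.
\end{equation}
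This proves the theorem if $k<C_0$.

Otherwise take $n=\lceil k/\eps\rceil$. Encode a bit string of length $n$ as a stream, with a fixed label for one and $\varnothing$ for zero. The estimates for this label are private prefix sums with expected maximum error at most $E+2/\eps$. We have $\ln(n\eps)\ge\ln k$ and $\ln(\eps/\delta)\ge\frac12\ln(1/\delta)$. By Lemma~\ref{lem:hl}, $E+2/\eps$ is at least a constant times the second term of $\Gamma$. By~\eqref{eq:packing}, $2/\eps=\Oh(E)$, and the theorem follows.
\end{proof}

\section{Frequent Items in a Sliding Window}\label{sec:window}

An epoch of the uniform schedule makes at most $K$ reports. Its whole output history therefore fits in $\Oh(k)$ words.

\begin{corollary}\label{cor:window}
Let $W\ge k$. For unbounded streams fixed in advance, there is an $(\eps,\delta)$-$\DP$ mechanism that estimates, after every step, the frequency of every label in the last $W$ steps. Its absolute error is at most $W/k+\Oh(\Gamma)$ with probability one. It uses $\Oh(k)$ words and $\Oh(1)$ expected amortized time per update.
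\end{corollary}
\begin{proof}
Cut the stream into blocks of $W$ steps, and run an independent copy of Algorithm~\ref{alg:css} with the uniform schedule on each. Raise $\Delta_0$ to $\lfloor W/K\rfloor+1$ if it is smaller. The condition on $\Delta_0$ still holds, because beyond its least solution the linear side grows faster than the logarithmic side. A change to one update affects one copy, so privacy follows from Theorem~\ref{thm:privacy}.

Each block lies within epoch $0$ of its copy. The copy therefore makes at most $K$ reports and underestimates every prefix of the block by at most $8\Delta_0$. A window count equals a prefix count of the current block, plus the total of the previous block, minus a prefix count of the previous block. Store the reports of these two blocks, and replay them with delay $W$ to maintain the subtracted term. The absolute error is at most $16\Delta_0\le W/k+\Oh(\Gamma)$.
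\end{proof}

\section{Conclusion}

$\spacesaving$ can be observed privately after every update with $\Oh(k)$ words and constant expected amortized time. In the usual range of $\delta$, the price of continual observation over one release is an additive $\log^2k/\eps$ term, and the resulting bound is tight up to constants.

We have not optimized the constants or run experiments, and for a single release Holland's mechanism has smaller constants. Two questions remain open here: whether the update time can be made constant in the worst case, and whether the term $(\eps f_t(x))^{1/p}$ in the tail bound can be made polylogarithmic within $\Oh(k)$ words.

\begin{thebibliography}{99}\small

\bibitem{mergeable} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei, and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Syst.}, 2013.

\bibitem{bdl} K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

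\bibitem{bv} V.~Balcer and S.~Vadhan. Differential privacy on finite computers. \emph{ITCS}, 2018.

\bibitem{bics} R.~Berinde, P.~Indyk, G.~Cormode, and M.~J. Strauss. Space-optimal heavy hitters with strong error bounds. \emph{ACM Trans. Database Syst.}, 2010.

\bibitem{blmz} J.~Blocki, S.~Lee, T.~Mukherjee, and S.~Zhou. Differentially private $L_2$-heavy hitters in the sliding window model. arXiv:2302.11081, 2023.

\bibitem{bose} P.~Bose, E.~Kranakis, P.~Morin, and Y.~Tang. Bounds for frequency estimation of packet streams. \emph{SIROCCO}, 2003.

\bibitem{cr} A.~R. Cardoso and R.~Rogers. Differentially private histograms under continual observation: Streaming selection into the unknown. arXiv:2103.16787, 2021.

\bibitem{clsx} T.-H.~H. Chan, M.~Li, E.~Shi, and W.~Xu. Differentially private continual monitoring of heavy hitters from distributed streams. \emph{PETS}, 2012.

\bibitem{css} T.-H.~H. Chan, E.~Shi, and D.~Song. Private and continual release of statistics. \emph{ACM Trans. Inf. Syst. Secur.}, 2011.

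\bibitem{ding} Z.~Ding et al. Free gap estimates from the exponential mechanism, sparse vector, noisy max and related algorithms. \emph{VLDB Journal}, 2023.

\bibitem{dnpr} C.~Dwork, M.~Naor, T.~Pitassi, and G.~N. Rothblum. Differential privacy under continual observation. \emph{STOC}, 2010.

\bibitem{dnrr} C.~Dwork, M.~Naor, O.~Reingold, and G.~N. Rothblum. Pure differential privacy for rectangle queries via private partitions. \emph{ASIACRYPT}, 2015.

\bibitem{dr} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Found. Trends Theor. Comput. Sci.}, 2014.

\bibitem{epasto} A.~Epasto, J.~Mao, A.~Mu\~noz Medina, V.~Mirrokni, S.~Vassilvitskii, and P.~Zhong. Differentially private continual releases of streaming frequency moment estimations. \emph{ITCS}, 2023.

\bibitem{gtz} N.~Gogate, K.~Tomashevsky, and S.~Zhou. A simple black-box framework for differentially private continual release on data streams. arXiv:2611.39229, 2026.

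\bibitem{hl} C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, version of November 2026.

\bibitem{holland} R.~Holland. An iconic heavy hitter algorithm made private. arXiv:2512.17295, 2025.

\bibitem{lazy} R.~Holland. Scalable differentially private sketches under continual observation. arXiv:2507.03361, 2025.

\bibitem{jrss} P.~Jain, S.~Raskhodnikova, S.~Sivakumar, and A.~Smith. The price of differential privacy under continual observation. \emph{ICML}, 2023.

\bibitem{lt} C.~J. Lebeda and J.~T\v{e}tek. Better differentially private approximate histograms and heavy hitters using the Misra-Gries sketch. \emph{PODS}, 2023. arXiv:2301.02457.

\bibitem{mt} F.~McSherry and K.~Talwar. Mechanism design via differential privacy. \emph{FOCS}, 2007.

\bibitem{mae} A.~Metwally, D.~Agrawal, and A.~El Abbadi. Efficient computation of frequent and top-$k$ elements in data streams. \emph{ICDT}, 2005.

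\bibitem{mg} J.~Misra and D.~Gries. Finding repeated elements. \emph{Sci. Comput. Program.}, 1982.

\bibitem{ps} R.~Pagh and S.~Sejer. A fast Gaussian mechanism under continual observation, with applications. arXiv:2606.11760, 2026.

\bibitem{sqlp} B.~Zhang et al. Differentially private stream processing at scale. \emph{Proc. VLDB Endow.}, 2024.

\end{thebibliography}

\appendix

\section{Related Work}\label{app:related}

The closest stability results are those of Lebeda and T\v{e}tek~\cite{lt} and Holland~\cite{holland}. Both enumerate the possible differences between neighboring tables under a prescribed eviction rule. The former also lowers the sensitivity of the final table by post-processing it. Lemma~\ref{lem:stable} builds on their observation that unstable labels have small counts, but it controls an entire output stream. The two underlying summaries are isomorphic~\cite{mergeable}, and their non-private tail guarantee is due to Berinde et al.~\cite{bics}.

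Chan et al.~\cite{clsx} monitor heavy hitters with a dyadic tree of private $\mg$ summaries, whose noise grows linearly with their size. Lebeda and T\v{e}tek point out that their mechanism can replace this subroutine. Table~\ref{tab:compare} accounts for that combination as follows. For a known horizon $T$ and error $\Oh(T/k)$, the tree has $\Theta(\log k)$ levels, and each update enters one summary per level. The levels share the privacy budget, so thresholding one summary costs $\Oh(\log k\cdot\log(k/\delta)/\eps)$. An estimate adds $\Oh(\log k)$ summaries. The memory is $\Oh(k)$ if shorter intervals receive geometrically fewer counters.

Linear sketches under continual observation are studied in~\cite{epasto,lazy,ps}. They can offer $\ell_2$ guarantees, which we do not address. Cardoso and Rogers~\cite{cr} release continual histograms over unknown domains without a small-memory guarantee. Gogate et al.~\cite{gtz} privatize streaming approximations of a scalar monotone statistic. For sliding windows, Blocki et al.~\cite{blmz} continually release $\ell_1$ heavy hitters under pure $\DP$, with memory that grows as $\sqrt W$. Lower bounds for continual counting were proved by Bairaktari, Dahl and Larsen~\cite{bdl} for $\delta=0$ and for small constant $\delta$. We use the result of~\cite{hl} because it covers the range in between.

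Our counters combine several known ideas. Running a tree over a privately chosen partition of time is due to Dwork et al.~\cite{dnrr}. One-sided noise for the sparse vector technique appears in~\cite{ding}. Predicting when an idle key will be released is used in~\cite{sqlp}. The doubling blocks in the proof of Lemma~\ref{lem:noise} come from the hybrid mechanism of~\cite{css}, and the reweighting is an instance of the exponential mechanism~\cite{mt} with tree noise as its base measure.

\section{Deferred Proofs for Section~\ref{sec:main}}\label{app:proofs}

\subsection{Noise Sequences}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
For $h\ge1$, block $h$ consists of the indices $2^{h-1}\le r<2^h$. Such an index has $h\le\log_2(2r)$. Define
\[
N_r=Y_1+\cdots+Y_{h-1}+M^h_{r-2^{h-1}+1},
\]
where the variables $Y_h\sim\DLap(\eps_0)$ and the vectors $M^h\in\mathbb Z^{2^{h-1}}$ are all independent. In both constructions below, shifting a suffix of $M^h$ by $\pm1$ changes its probability by a factor of at most $e^{2\eps_0}$. To add $\sigma\one_{\ge s}$ to $N$, where $s$ lies in block $h$, shift the corresponding suffix of $M^h$ and add $\sigma$ to $Y_h$. This bijection changes probabilities by a factor of at most $e^{3\eps_0}$, so $N$ is smooth. By Lemma~\ref{lem:tail},
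\begin{equation}\label{eq:ysum}
\Pr[|Y_1+\cdots+Y_{h-1}|\ge2(h+\mu)/\eps_0]\le e^{-\mu}.
\end{equation}

(a) Let $V$ consist of the first $2^{h-1}$ terms of $\Tree(2,h,\eps_0/h)$, and put $\beta=4h^2/\eps_0$. Lemma~\ref{lem:tail} with $q=\mu=h$ and a union bound give
\[
\Pr[\|V\|_\infty\ge\beta]\le2^{h-1}e^{-h}\le\tfrac12.
\]
Draw independent copies of $V$, accept each with probability
\[
w(V)=\exp\bigl(-\eps_0(\|V\|_\infty-\beta)_+\bigr),
\]
and let $M^h$ be the first accepted copy. Then $\mathbb E\,w(V)\ge1/2$ and
\[
\Pr[M^h=z]=\frac{\Pr[V=z]\,w(z)}{\mathbb E\,w(V)}.
\]
A suffix shift changes $\Pr[V=z]$ by a factor of at most $e^{\eps_0}$, by~\eqref{eq:tree}. It changes $\|z\|_\infty$ by at most one, and so changes $w(z)$ by a factor of at most $e^{\eps_0}$. This is the required shift property. Moreover,
\[
\Pr[\|M^h\|_\infty\ge\beta+\mu/\eps_0]
\le\frac{e^{-\mu}\Pr[\|V\|_\infty\ge\beta]}{\mathbb E\,w(V)}\le e^{-\mu}.
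\]
Together with~\eqref{eq:ysum} and $4h^2+2h\le6h^2$, this proves the tail bound. We sample $M^h$ when its first term is needed. This takes $\Oh(2^h)$ words and, since the expected number of trials is at most two, $\Oh(2^h)$ expected time. Summing over blocks gives $\Oh(r)$.

(b) Let $M^h$ consist of the first $2^{h-1}$ terms of $\Tree(\lceil2^{h/p}\rceil,p,\eps_0/p)$. Section~\ref{sec:tree} gives the shift property and the time and memory bounds. Each term is a sum of at most $p2^{h/p}\le p(2r)^{1/p}$ variables. By Lemma~\ref{lem:tail}, its absolute value is below $2p(p(2r)^{1/p}+\mu)/\eps_0$, except with probability $e^{-\mu}$. Since $h\le p2^{h/p}$, the threshold in~\eqref{eq:ysum} is no larger than this. Adding the two bounds completes the proof.
\end{proof}

\subsection{Large Values of $\delta$}\label{app:large}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
We use the argument behind advanced composition~\cite{dr}. Put
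\[
d=\lceil\log_2(K+1)\rceil,\qquad\ell=\ln(2/\delta),\qquad\alpha=\eps_0/\sqrt{d\ell}.
\]
Let $N$ be the first $K$ terms of $\Tree(2,d,\alpha)$, and let $\Delta_0$ be the least positive integer with $\alpha\Delta_0\ge8\lambda_0$. This has the claimed size. Drawing each $Z_I$ when it is first needed produces $r$ terms in $\Oh(r)$ time and words. Since $d\le2\lambda_0$, we have $2(d+2\lambda_j)/\alpha\le\Delta_j$. Lemma~\ref{lem:tail} therefore gives the last condition in~\eqref{eq:admissible}. The other two follow from $\alpha\le\eps_0$ and~\eqref{eq:growth}.

The proof of Theorem~\ref{thm:privacy} uses smoothness only through Lemma~\ref{lem:counter}, for the one counter whose inputs differ. If there is such a counter, let $s$ be the round in which they differ and let $\sigma$ be the sign of the difference. Define
\[
\Lambda=\alpha\sum_{I\ni s}\bigl(|Z_I+\sigma|-|Z_I|\bigr).
\]
Adding $\sigma$ to these $d$ variables shifts $N$ by $\sigma\one_{\ge s}$ and divides the probability of the assignment $(Z_I)$ by $e^\Lambda$. For a fixed transcript, the counter, $s$ and $\sigma$ are fixed. So Lemma~\ref{lem:counter} holds once its left-hand event is intersected with $\{\Lambda\le3\eps_0\}$. Accordingly, we add $\{\Lambda>3\eps_0\}$ to the failure event $\mathcal F$.

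Consider the step at which the two filters first differ. The counter, $s$ and $\sigma$ are determined by the transcript before this step. That transcript has used only $N_1,\ldots,N_{s-1}$ from this counter, and these terms involve no interval containing $s$. Conditional on it, the $d$ summands of $\Lambda$ are therefore independent. Each lies in $[-\alpha,\alpha]$ and has mean $\alpha\Pr[Z_I=0]=\alpha\tanh(\alpha/2)\le\alpha^2/2$. Hence the conditional mean of $\Lambda$ is at most $\eps_0$, and Hoeffding's inequality gives
\[
\Pr[\Lambda>3\eps_0]\le\exp\left(-\frac{2\eps_0^2}{d\alpha^2}\right)=e^{-2\ell}\le\frac\delta2.
\]
By~\eqref{eq:failure}, the enlarged failure event has probability at most $\delta$. The rest of the proof of Theorem~\ref{thm:privacy}, for one copy or two, is unchanged.
\end{proof}

\end{document}
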